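# Characterizing the Guarantees over Singleton Goals that Decompose into Reachability Games

Claude

*Autonomous unpublished manuscript*

*Abstract*— A GR(1) game whose $n$ liveness goals are single states can be solved by chaining the strategies of $n+1$ independent reachability games. We ask for which other guarantees this method succeeds on every game graph. For guarantees that depend only on the sequence of goals visited, we give a necessary and sufficient condition. When the method fails, it already fails in a game where the environment owns at most one vertex, with two moves. The condition holds for every guarantee that is preserved by extra visits and requires each goal to be visited at least once, whatever its combination of sequencing, recurrence and disjunction. For such guarantees, given as positive formulas, synthesis takes the same $n+1$ games and polynomial additional time. Among satisfiable Boolean combinations of recurrence goals, only the conjunctions decompose.

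## I. INTRODUCTION

A robot mission is often stated in terms of waypoints. Some must be visited once, some must be patrolled forever, some must be visited in a given order, and there may be several acceptable ways to finish. In an adversarial environment, planning for such a mission means solving a game. The GR(1) fragment of temporal logic is widely used for this purpose [1], [2].

Dathathri and Murray [3] showed that a GR(1) game becomes simpler when each liveness goal is a single state. One solves a reachability game for each goal, and one more to test whether the environment can be kept from meeting its assumptions. These games are independent, and a controller is obtained by running their strategies one after another.

The closest related result concerns visiting each target once. This problem is polynomial for singleton targets [4], [5], and fixed-parameter tractable in the number of larger targets [5]. The two singleton results both treat conjunctions of goals. Disjunction makes the problem hard. Games for conjunctions of clauses $\Diamond a\vee\Diamond b\vee\Diamond c$ are PSPACE-complete [5, Theorem 3.1], and maximizing the number of singleton targets visited is coNP-hard [5] (see also [6]). Games for other temporal fragments are studied in [7], and conditional lower bounds for singleton recurrence goals appear in [8].

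We ask exactly which guarantees can be solved by the method of [3]. Our main contribution is a characterization covering every guarantee on the sequence of visited waypoints. Its central condition says that a waypoint which is dispensable, given how the mission ends, must be useless immediately before that ending. The proof gives a greedy synthesis procedure that builds the mission backwards. Both singleton results above are special cases.

Chaining is taken from [3]. We also use an observation from [4], [5]: if neither of two singleton targets can be forced from the other, the environment can prevent one of them from being visited. Our reduction to games with one environment vertex is in the spirit of the one-to-two-player lift for positional strategies [9], although the proofs are unrelated.

## II. PRELIMINARIES

### A. Games with Waypoints

Fix a set $\Gamma$ of $n$ *waypoints*. A *game* consists of

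- a finite directed graph in which every vertex has a successor and belongs to either the system or the environment;
- an initial vertex $s$, and $n$ distinct vertices other than $s$ that are identified with $\Gamma$;
- sets of vertices $\psi_1,\dots,\psi_m$, the liveness assumptions, where $m=0$ is allowed.

A GR(1) game structure gives such a graph by taking one vertex for each state and one for each state-input pair.

A *play* is an infinite path, on which the owner of each vertex chooses the successor. It is *fair* if it visits every $\psi_i$ infinitely often. Fairness is unaffected by finite prefixes. The *trace* of a play is its sequence of waypoint visits, a word in $\Gamma^\infty=\Gamma^*\cup\Gamma^\omega$.

A *guarantee* is a set $L\subseteq\Gamma^\infty$. The system *wins* if it has a strategy from $s$ under which every fair play has its trace in $L$. Unless stated otherwise, strategies belong to the system.

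Write $u\preceq v$ if $u$ is a subsequence of $v$, not necessarily contiguous. A guarantee $L$ is *positive* if $u\in L$ and $u\preceq v$ imply $v\in L$. A waypoint is *mandatory* if it occurs in every word of $L$. It is *irrelevant* if deleting all its occurrences from a word of $L$ always leaves a word of $L$.

### B. Reachability Games

For $u\in\Gamma\cup\{s\}$ and $b\in\Gamma$, write $u\to b$ if the system has a strategy from $u$ under which every fair play visits $b$ after its first position. Call $u$ *blocking* if the system has a strategy from $u$ with no fair play. The relation $\to$ and the set of blocking elements form the *table* of the game.

The table is obtained, with one extra controllable-predecessor step, from the $n+1$ games of [3]:
$$\bigwedge_{i}\Box\Diamond\psi_i\Rightarrow\Diamond b\quad(b\in\Gamma),\qquad\quad \bigwedge_{i}\Box\Diamond\psi_i\Rightarrow\Diamond\,\mathtt{False}.\tag{1}$$

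An *itinerary* is a finite or infinite word $a_1a_2\cdots$ with $s\to a_1\to a_2\to\cdots$. The empty word is an itinerary.

*Lemma 1:*

(a) The relation $\to$ is transitive. For each itinerary $w$ there is a strategy under which $w$ is a subsequence of the trace of every fair play.

(b) If $u\not\to b$, then every strategy has a fair play from $u$ that, after its first position, visits neither $b$ nor any waypoint $z$ with $z\to b$.

*Proof:* For (a), run the strategies for successive arrows in turn, switching whenever the current target is reached. A play that stays in one stage forever is unfair.

For (b), suppose that under some strategy every fair play visits $b$ or such a $z$. On reaching $z$, switch to the strategy for $z\to b$. This shows $u\to b$. ∎

### C. Decomposition

The games (1) say nothing about which other waypoints are met on the way to a target. We therefore call a word $w$ *safe* for $L$ if every $v\succeq w$ belongs to $L$. By Lemma 1(a), chaining along a safe itinerary wins.

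We say that $L$ *decomposes* if a safe itinerary exists in every game that the system wins and in which $s$ is not blocking. We say that $L$ is *table-determined* if any two games with the same table are both won or both lost by the system. Every guarantee that decomposes is table-determined.

*Problem 1:* Which guarantees decompose?

## III. CONDITIONS FOR DECOMPOSITION

### A. Routes

A *block* is either a *stop* $a$, with $a\in\Gamma$, or a *loop* $A^*$, with $A\subseteq\Gamma$. A *route* is a finite sequence of blocks, no two of which share a waypoint. Empty loops may be inserted or dropped freely.

A finite or infinite word *fits* a route if

- each of its letters belongs to a block of the route;
- the block index never decreases along the word;
- no stop occurs twice.

Thus a word may skip blocks, and it may remain in any loop forever. Every subsequence of a fitting word also fits.

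A route is *good* if some word of $L$ fits it, and *bad* otherwise. This depends only on $L$. A route is *available* in a game if every word that fits it is an itinerary.

### B. Demands

For a route $\sigma$, let $\Gamma_\sigma$ be the set of waypoints that do not occur in $\sigma$. The *demand* of $\sigma$ is
$$K(\sigma)=\{c\in\Gamma_\sigma:\ (\Gamma_\sigma\setminus\{c\})^*\,\sigma\ \text{is bad}\}.\tag{2}$$
These are the waypoints that cannot be omitted before the ending $\sigma$, even with unrestricted use of the rest of $\Gamma_\sigma$.

Consider two conditions on $L$.

**(C1)** Every good route is fitted by a safe word.

**(C2)** If a route $\pi A^*\sigma$ is good, then so is $\pi\,(A\cap K(\sigma))^*\,\sigma$.

In (C2), $\pi$ and $\sigma$ may be empty. Every positive guarantee satisfies (C1), since all its words are safe.

## IV. STRATEGY FROM REACHABILITY GAMES

If $s$ is blocking, the system wins at once. Otherwise we run the following procedure on the table. It maintains an ending $\sigma$ and a set $Z$ of waypoints that may still be placed before it.

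Call $j$ *last* in a set $X\ni j$ if $k\to j$ for all $k\in X\setminus\{j\}$. Start with $\sigma$ empty and $Z=\Gamma$, and repeat:

1. If $Z^*\sigma$ is bad, **reject**.
2. Let $K=K(\sigma)$. If $K=\emptyset$, **return** $\sigma$.
3. **Reject** if $s\not\to j$ for some $j\in K$, or if $K$ contains distinct $j,k$ with $j\not\to k$ and $k\not\to j$.
4. Choose $j$ last in $K$.
   - *Stop case*, $j\not\to j$. Replace $\sigma$ by $j\sigma$, and $Z$ by $\{z\in Z: z\to j\}$.
   - *Loop case*, $j\to j$. Let $C=\{k\in K: j\to k\}$. If $C=K$, **return** $C^*\sigma$. Otherwise choose $b$ last in $K\setminus C$. Replace $\sigma$ by $C^*\sigma$, and $Z$ by $\{z\in Z: z=b\text{ or }z\to b\}$.

After step 3, the reflexive closure of $\to$ is a total preorder on $K$, so the required last elements exist. Each iteration that does not terminate adds a waypoint to $\sigma$. The procedure therefore makes at most $(n+1)^2$ tests of goodness.

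When a route is returned, the controller chains the reachability strategies along a safe word that fits it.

## V. DISCUSSION

Condition (C2) excludes a particular dilemma for the environment. Suppose that the system has followed $\pi$ and is in the loop $A^*$. It can repeatedly ask the environment for one of two favors: a visit to an extra waypoint $c$, or a visit to a waypoint of its own choice in $\Gamma_\sigma\setminus\{c\}$.

The environment can refuse either favor forever, so the table records neither. It cannot refuse both. If each favor is enough to complete the mission, the system wins for a reason that the games (1) cannot detect.

A general game may contain many interacting choices of this kind. The results below show that excluding this one dilemma is enough to handle all of them.

## VI. RESULTS

*Claim 2:* Suppose that $L$ satisfies (C2) and $s$ is not blocking. If the procedure returns a route, that route is good and available. If it rejects, the system does not win.

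The proof is in Appendix I.

*Claim 3:* Suppose that $L$ satisfies (C1) but not (C2). There are two games $H$ and $F$, with no liveness assumptions and with the same table, such that the system wins $F$ and loses $H$. The environment owns no vertex of $H$. It owns one vertex of $F$, which has two successors.

The proof is in Appendix II.

*Theorem 4:* For every guarantee $L\subseteq\Gamma^\infty$, the following are equivalent.

(i) $L$ decomposes.

(ii) The requirement in the definition of decomposition holds for all games with no liveness assumptions and at most one environment vertex, that vertex having two successors.

(iii) $L$ satisfies (C1) and (C2).

If $L$ is positive, these are also equivalent to $L$ being table-determined.

Thus, for a positive guarantee that violates (C2), no way of processing the table can decide all games.

*Corollary 5:* A positive guarantee decomposes if each waypoint is mandatory or irrelevant.

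*Corollary 6:* Let $L$ be a Boolean combination, with negation allowed, of the properties $\Diamond a$ and $\Box\Diamond a$ for $a\in\Gamma$. The following are equivalent:

- $L$ decomposes;
- $L$ is table-determined;
- $L$ is positive, and each waypoint is mandatory or irrelevant.

In particular, a satisfiable Boolean combination of the properties $\Box\Diamond a$ decomposes exactly when it is equivalent to a conjunction of them.

The last statement covers Rabin, Streett, parity and Muller conditions on waypoints. Within these classes, the result of [3] cannot be extended. Theorem 4 and both corollaries are proved in Appendix III.

For the algorithmic statement, define *positive formulas* by
$$\varphi::=\mathtt{True}\mid\mathtt{False}\mid\langle a\rangle\varphi\mid\Box\Diamond a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi .$$
A word satisfies $\langle a\rangle\varphi$ if it has the form $xay$ with $y\models\varphi$. This is the LTL formula $\Diamond(a\wedge\bigcirc\varphi)$, and $\Diamond a$ abbreviates $\langle a\rangle\mathtt{True}$.

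*Theorem 7:* There is an algorithm that, given a game and a positive formula $\varphi$, solves the $n+1$ games (1) and then, in time polynomial in $n$ and $|\varphi|$, does one of the following.

(a) It reports that $s$ is blocking, or outputs a safe itinerary of the form $x$ or $xy^\omega$, described by at most $n|\varphi|$ letters.

(b) It correctly reports that the system does not win.

(c) It outputs a violation of (C2).

In particular, it solves the game whenever $\varphi$ decomposes. Deciding whether a positive formula decomposes is coNP-complete.

The algorithm need not know beforehand whether $\varphi$ decomposes. The proof is in Appendix IV.

The sufficiency of the conditions also survives random outcomes and simultaneous moves. In a concurrent stochastic game, define winning, $\to$ and blocking by requiring the offending fair plays to have probability zero against every environment strategy.

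*Proposition 8:* Let $L$ be a Borel guarantee satisfying (C1) and (C2). In a concurrent stochastic game with countably many states and finitely many actions, the system wins almost surely if and only if $s$ is blocking or a safe itinerary exists.

The proof is in Appendix V.

## VII. EXAMPLES

*Alternative patrols.* The guarantee $\Box\Diamond a\vee\Box\Diamond b$ does not decompose, by Corollary 6. The guarantee $\Diamond a\wedge\Diamond b\wedge(\Box\Diamond a\vee\Box\Diamond b)$ does.

*Missions with an inspection round.* For every positive formula $\varphi$, the guarantee $\varphi\wedge\bigwedge_{a\in\Gamma}\Diamond a$ decomposes by Corollary 5. Theorem 7 therefore solves these games in polynomial time. Without the second conjunct, the problem is PSPACE-hard [5].

*An optional waypoint.* When order matters, Corollary 5 does not describe all positive guarantees that decompose. Let $\Gamma=\{a,b,c\}$ and
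$$L_1=\{w: ab\preceq w\ \text{or}\ cba\preceq w\},\qquad L_2=\{w: ab\preceq w\ \text{or}\ bca\preceq w\}.$$
In both, $a$ and $b$ are mandatory, while $c$ is neither mandatory nor irrelevant.

The guarantee $L_2$ does not decompose. The demand of the empty route is $\{a,b\}$. The route $b\{a,c\}^*$ is good, but $b\{a\}^*$ is bad.

The guarantee $L_1$ does decompose. Only $c$ can be removed in (C2), so suppose that $c\in A$, that $\pi A^*\sigma$ is good, and that $\pi(A\setminus\{c\})^*\sigma$ is bad. Then $cba$ fits $\pi A^*\sigma$ and $ab$ does not. Hence $a$ lies in $\sigma$, and $b$ lies in an earlier block than $a$. It follows that $(\Gamma_\sigma\setminus\{c\})^*\sigma$ is bad. So $c\in K(\sigma)$, and (C2) does not remove it.

## VIII. CONCLUSION

We characterized the guarantees on singleton waypoints that can be solved on every game graph by chaining point-to-point reachability games. The class includes arbitrary positive missions in which every waypoint must be visited, and a backward greedy procedure finds the itinerary.

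Two questions remain open. We proved that being table-determined is equivalent to decomposing only for positive guarantees and for those of Corollary 6, so other table-determined guarantees remain unclassified. It would also be useful to have a characterization when the reachability games may have targets of up to $k$ waypoints.

## APPENDIX I
## PROOF OF CLAIM 2

*a) Invariants:* At the start of each iteration:

- $\sigma$ is available;
- $Z\subseteq\Gamma_\sigma$;
- $z\to a$ for every $z\in Z$ and every waypoint $a$ of $\sigma$.

These hold initially. Suppose that they hold and step 1 does not reject. If $c\in\Gamma_\sigma\setminus Z$, every word fitting $Z^*\sigma$ also fits $(\Gamma_\sigma\setminus\{c\})^*\sigma$, so $c\notin K$. Hence $K\subseteq Z$.

The block added in step 4 consists of elements of $K$. Each can be forced from $s$, by step 3, and each forces all waypoints of $\sigma$. In the loop case, $k\to j\to k'$ for all $k,k'\in C$. So the extended route is available.

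In the stop case, the new $Z$ excludes $j$, and its elements force $j$ by definition.

In the loop case, no $k\in C$ belongs to the new $Z$. Indeed $k\ne b$, and $k\to b$ would give $j\to b$, contrary to $b\notin C$. Also $b\to j\to k$ for all $k\in C$, so every element of the new $Z$ forces every element of $C$. The invariants are preserved.

*b) Returned routes:* A returned route equals $K^*\sigma$, and it is available by part a). Since $Z^*\sigma$ is good and $K\subseteq Z$, (C2) shows that it is good.

*c) The routes associated with a rejection:* Let $(Z_i,\sigma_i)$ be the values at the start of iteration $i$, for $i=0,\dots,r$, and suppose that iteration $r$ rejects. Define a set $\Pi_r$ of one or two routes according to the reason:

| Reason for rejection | $\Pi_r$ |
|---|---|
| $Z_r^*\sigma_r$ is bad | $\{Z_r^*\}$ |
| $s\not\to j$ | $\{(Z_r\setminus\{j\})^*\}$ |
| $j\not\to k$ and $k\not\to j$ | $\{(Z_r\setminus\{j\})^*,\ (Z_r\setminus\{k\})^*\}$ |

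For $i<r$, let $b_i$ be the waypoint $j$ of iteration $i$ in the stop case, and its waypoint $b$ in the loop case. Put $B_i=Z_i\setminus(Z_{i+1}\cup\{b_i\})$ and
$$\beta_i=\begin{cases}b_i\,B_i^*&\text{in the stop case,}\\ B_i^*&\text{in the loop case,}\end{cases}\qquad\quad \Pi_i=\{\pi\beta_i:\pi\in\Pi_{i+1}\}.$$
Every member of $\Pi_i$ is a route using only waypoints of $Z_i$.

*d) The environment can confine the trace:* The *$Z_i$-prefix* of a play is the longest prefix of its trace, possibly infinite, whose letters all lie in $Z_i$. Fix any strategy from $s$. We show by downward induction that
$$\text{some fair play of the strategy has a $Z_i$-prefix that fits a route of }\Pi_i.\tag{3}$$
We repeatedly cut a play at a waypoint and continue it using Lemma 1(b), applied to the strategy that remains after that history. The result is again a fair play of the fixed strategy.

Let $i=r$. For the first reason, any fair play will do, and one exists because $s$ is not blocking. For the second, apply Lemma 1(b) to $s\not\to j$. For the third, take any fair play. If it visits neither $j$ nor $k$, we are done. Otherwise cut it at its first visit to one of them, and continue it so as to avoid the other.

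Now take a play given by (3) for $i+1$, whose $Z_{i+1}$-prefix $u$ fits $\pi\in\Pi_{i+1}$. If $u$ is also its $Z_i$-prefix, it fits $\pi\beta_i$ and we are done.

Otherwise $u$ is finite and is followed by a waypoint $x\in Z_i\setminus Z_{i+1}$. By the definition of $Z_{i+1}$, we have $x\not\to b_i$. Cut the play at this visit and apply Lemma 1(b). The continuation visits no waypoint of $Z_{i+1}\cup\{b_i\}$. The new $Z_i$-prefix is therefore $uxv$, where $v$ is a word over $B_i$. Either $x\in B_i$, or we are in the stop case and $x=b_i$. In both cases $uxv$ fits $\pi\beta_i$. This proves (3), without using (C2).

*e) The confining routes are bad:* We show by downward induction that $\pi\sigma_i$ is bad for every $\pi\in\Pi_i$. For $i=r$, this follows from step 1 or from (2), again without (C2).

Let $i<r$ and $\pi\in\Pi_{i+1}$. In the stop case, every element of $K(\sigma_i)$ other than $b_i$ belongs to $Z_{i+1}$, so $B_i\cap K(\sigma_i)=\emptyset$. In the loop case, $K(\sigma_i)\setminus C\subseteq Z_{i+1}$ and $C\cap Z_{i+1}=\emptyset$, so $B_i\cap K(\sigma_i)=C$. Applying (C2) to the loop $B_i^*$ gives, in either case,
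$$\pi\beta_i\sigma_i\text{ is good}\ \Longrightarrow\ \pi\sigma_{i+1}\text{ is good}.\tag{4}$$
The route on the right is bad by induction, so the route on the left is bad.

Finally, $Z_0=\Gamma$ and $\sigma_0$ is empty. By (3), every strategy has a fair play whose entire trace fits a bad route. That trace is not in $L$, so the system does not win. ∎

## APPENDIX II
## PROOF OF CLAIM 3

*a) The game of a route:* Let $\rho$ be a route with $r$ blocks, and let $1\le p\le r+1$. The game $H(\rho,p)$ has vertex set $\Gamma\cup\{h_1,\dots,h_{r+1}\}$, initial vertex $h_1$, and no assumptions. The system owns every vertex. The edges lead

- from $h_i$ to $h_{i+1}$ for $i\le r$, and from $h_{r+1}$ to itself;
- from $h_i$ to each waypoint of block $i$;
- from a waypoint of block $i$ to $h_i$ if the block is a loop, and to $h_{i+1}$ if it is a stop;
- from each waypoint outside $\rho$ to $h_p$.

The traces from $h_1$ are exactly the words that fit $\rho$. Every itinerary is a subsequence of such a trace, so it also fits $\rho$.

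*b) Adding one environment vertex:* Take a violation of (C2), and remove the waypoints outside $K(\sigma)$ from its loop one at a time. At some point the route turns bad. This gives a bad route $\rho=\pi A^*\sigma$ and a waypoint $c\notin K(\sigma)$, not in $\rho$, such that both
$$\rho_1=\pi(A\cup\{c\})^*\sigma\qquad\text{and}\qquad\rho_2=(\Gamma_\sigma\setminus\{c\})^*\sigma$$
are good. Let $p$ be the index of the block $A^*$, which we keep even if it is empty. Put $H=H(\rho,p)$. The system loses $H$ because $\rho$ is bad.

To obtain $F$, add an environment vertex $f$ and a system vertex $t$. Add an edge from $h_p$ to $f$, and edges from $f$ to $c$ and to $t$. Finally, add edges from $t$ to $h_p$ and to each waypoint of $\Gamma_\sigma\setminus\{c\}$.

*c) The tables agree:* Neither game has a blocking vertex. Every arrow of $H$ holds in $F$, since the system can ignore $f$.

Suppose that $u\not\to b$ in $H$, so that $H$ has no nonempty path from $u$ to $b$. If $b=c$, let the environment always choose $t$. This avoids $c$, whose only incoming edge comes from $f$.

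If $b\ne c$, let the environment always choose $c$. Each use of $f$ is then a detour $h_p\,f\,c\,h_p$. Erasing these detours from a nonempty path from $u$ to $b$ would leave such a path in $H$. So $u\not\to b$ in $F$ in both cases.

*d) The system wins $F$:* By (C1), there are safe words $w_1$ and $w_2$ fitting $\rho_1$ and $\rho_2$. Write
$$w_1=x\,y_1z_1,\qquad w_2=y_2z_2,$$
where $x$ fits $\pi$, the word $y_1$ is over $A\cup\{c\}$, the word $y_2$ is over $\Gamma_\sigma\setminus\{c\}$, and $z_1,z_2$ fit $\sigma$. If $y_i$ is infinite, then $z_i$ is empty. Since $\rho$ is bad, $w_1$ contains $c$, so $x$ is finite.

The system first produces $x$ and moves to $h_p$. It keeps one pointer into $y_1$ and another into $y_2$. While neither word is exhausted, it moves to $f$ and proceeds as follows.

- If the environment chooses $c$, the play returns to $h_p$. The next letter of $y_1$ is either $c$, which has just been visited, or an element of $A$, which the system now visits before returning to $h_p$. The first pointer advances.
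- If the environment chooses $t$, the system visits the next letter of $y_2$ and walks back to $h_p$. This is possible from every waypoint of $\Gamma_\sigma$. The second pointer advances.

If some $y_i$ is exhausted, the system leaves $h_p$ and produces $z_i$. Otherwise one pointer advances infinitely often. In either case the trace contains $w_1$ or $w_2$ as a subsequence, so it belongs to $L$. ∎

## APPENDIX III
## PROOFS OF THEOREM 4 AND ITS COROLLARIES

*Proof of Theorem 4:* Clearly (i) implies (ii).

Assume (ii). If $\rho$ is good, the system wins $H(\rho,1)$. That game therefore has a safe itinerary, which fits $\rho$. This proves (C1). If (C2) failed, Claim 3 and (ii) would give a safe itinerary of $F$. It would also be an itinerary of $H$, so the system would win $H$, a contradiction. Hence (iii) holds.

Assume (iii), and consider a game that the system wins with $s$ not blocking. By Claim 2, the procedure returns a good available route. By (C1), a safe word fits this route, and that word is an itinerary. This proves (i).

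Finally, (i) implies that $L$ is table-determined. Conversely, a positive table-determined guarantee satisfies (C1) automatically, and satisfies (C2) by Claim 3. ∎

*Proof of Corollary 5:* Let $w\in L$ fit $\pi A^*\sigma$. Every mandatory waypoint of $\Gamma_\sigma$ belongs to $K(\sigma)$. The waypoints of $A\setminus K(\sigma)$ are therefore irrelevant. Deleting them from $w$ gives the word required by (C2). ∎

*Proof of Corollary 6:* For the equivalence, it remains to show that a table-determined $L$ is positive and that each waypoint is mandatory or irrelevant.

The *profile* of a word assigns to each waypoint the value $0$ if it never occurs, $\infty$ if it occurs infinitely often, and $1$ otherwise. Membership in $L$ depends only on the profile.

Let $x$ be an accepted profile, and let $x(c)\ne\infty$. Build a game $G_0$ with no assumptions, in which the environment owns every vertex and every vertex has one successor. Its play starts with $s,s'$ and passes through the waypoints of value $1$, with $c$ last if $x(c)=1$. It then repeats a cycle consisting of a vertex $h$, the waypoints of value $\infty$, and a vertex $h'$. Waypoints of value $0$ have an edge to $s'$. The system wins $G_0$.

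Form $G_1$ by adding the edge $(s,c)$ if $x(c)=0$, or the edge $(h',c)$ if $x(c)=1$. From any vertex, the play of $G_0$ is still possible, and every play of $G_1$ is obtained from it by inserting visits to $c$. The tables therefore agree, and the system wins $G_1$.

The play that always takes the new edge has profile $x$ with $x(c)$ raised by one level. Hence the accepted profiles are closed upwards, and $L$ is positive. By Theorem 4, (C2) holds.

Suppose that $c$ is not mandatory, so it is not in the demand of the empty route. Given an accepted profile $x$, let $\pi$ list as stops the waypoints other than $c$ that have value $1$. Let $A$ consist of $c$ and the waypoints of value $\infty$. The route $\pi A^*$ is good, so $\pi(A\setminus\{c\})^*$ is good by (C2). By upward closure, $x$ remains accepted when $x(c)$ is set to $0$. Thus $c$ is irrelevant.

For the last statement, suppose that $L\neq\emptyset$ decomposes and depends only on the set $\mathrm{Inf}(w)$ of letters occurring infinitely often. Let $M$ be the set of mandatory waypoints. Each of them occurs infinitely often in every word of $L$, since finitely many occurrences could be deleted. Deleting the other waypoints from a word of $L$ gives a word of $L$ with $\mathrm{Inf}=M$. By positivity, $L$ is $\bigwedge_{a\in M}\Box\Diamond a$. Conversely, every such conjunction decomposes by Corollary 5. ∎

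## APPENDIX IV
## PROOF OF THEOREM 7

*a) Short witnesses:* If $w\models\varphi$, there is a finite word $u\preceq w$ with $|u|\le|\varphi|$ such that
$$u\preceq v\ \text{ and }\ \mathrm{Inf}(w)\subseteq\mathrm{Inf}(v)\quad\Longrightarrow\quad v\models\varphi .$$
This follows by induction on $\varphi$. For $\mathtt{True}$ and $\Box\Diamond a$, take the empty word. For $\langle a\rangle\varphi'$, prefix $a$ to the witness for the suffix. For a disjunction, use a satisfied disjunct. For a conjunction, take the union of the positions of $w$ used by the two witnesses. In particular, positive formulas define positive guarantees.

*b) Testing a route:* Let $\rho$ have $r$ blocks. If block $i$ is a stop, let $e_i$ be its waypoint. If it is a loop, let $e_i$ be a list of its waypoints repeated $|\varphi|$ times. The *test words* are $e_1\cdots e_r$ and, for each nonempty loop $i$, the word $e_1\cdots e_{i-1}e_i^\omega$. All of them fit $\rho$.

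Suppose that $w\models\varphi$ fits $\rho$, and take its witness $u$. The part of $u$ in block $i$ is a subsequence of $e_i$. If $w$ is finite, the first test word therefore satisfies $\varphi$. If $w$ eventually stays in loop $i$, the test word for that loop does.

So $\rho$ is good exactly when a test word satisfies $\varphi$. Each test word is described by at most $n|\varphi|$ letters. It can be checked in polynomial time by labeling its finitely many distinct suffixes with subformulas.

*c) The algorithm:* If $s$ is blocking, report this. Otherwise run the procedure of Section IV.

If it returns a route, that route is available, whether or not (C2) holds. If the route is good, output a test word satisfying $\varphi$. If it is bad, then $Z^*\sigma$ and $K^*\sigma$ violate (C2).

If the procedure rejects, construct the sets $\Pi_i$ of Appendix I and test every route $\pi\sigma_i$ with $\pi\in\Pi_i$. The routes tested at the rejecting iteration are bad. If those for $i=0$ are also bad, then (3) shows that the system does not win. Otherwise some instance of (4) fails, and it is a violation of (C2).

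*d) Recognition:* A violation of (C2) can be guessed and then checked by part b). By Theorem 4, recognition is in coNP.

For hardness, take a CNF formula with at least one variable. Introduce one waypoint for each of the two literals of every variable, and one further waypoint $c$. Let $\xi$ be the CNF formula with each literal $\ell$ replaced by $\Box\Diamond\ell$. Put
$$\chi=\bigvee_{x}\big(\Box\Diamond x\wedge\Box\Diamond\bar x\big),\qquad \varphi=\Big(\bigwedge_\ell\Diamond\ell\Big)\wedge\big(\chi\vee(\Diamond c\wedge\xi)\big).$$
Every literal is mandatory, and $c$ is not. The waypoint $c$ fails to be irrelevant exactly when some set of infinitely visited literals satisfies $\xi$ but not $\chi$. This happens exactly when the CNF formula is satisfiable. By Corollary 6, $\varphi$ decomposes if and only if the CNF formula is unsatisfiable. ∎

## APPENDIX V
## PROOF OF PROPOSITION 8

In Lemma 1 and Appendix I, read "the strategy has a fair play with property $X$" as "against some environment strategy, the fair plays with property $X$ have positive probability."

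When strategies are chained, the play is fair and remains in a given stage forever with probability zero. This holds conditionally on each of the countably many histories at which the stage can begin. There are countably many stages, so Lemma 1(a) holds almost surely. The same argument proves Lemma 1(b). In particular, a safe itinerary wins almost surely.

Parts a), b), c) and e) of Appendix I use only the transitivity of $\to$ and properties of routes.

Each cutting step in part d) starts from a positive-probability set of fair plays. Either the plays that need no cut have positive probability, or some finite history at which a cut is made has positive probability. In the second case, let the environment switch after that history to the strategy supplied by Lemma 1(b). The required fair plays then have positive probability. So (3) holds, and with it Claim 2.

If the system wins almost surely and $s$ is not blocking, the procedure therefore returns a good available route. By (C1), a safe word fits this route, and that word is an itinerary. ∎
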